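# Tight Utility–Discharge Tradeoffs in Energy Harvesting Sensor Nodes with $k$ Battery Comparators and I.I.D. Replenishment

Claude

*Autonomous unpublished manuscript*

**Abstract.** A small energy harvesting node often knows only whether its charge is above or below a few thresholds. Srivastava and Koksal showed that one threshold suffices to come within $\Theta((\log M)^2/M^2)$ of the maximum utility with a polynomially small discharge probability, where $M$ is the battery size. We determine how far this can be improved by any scheme that reads a fixed number $k$ of threshold comparators, with arbitrary memory and freely placed thresholds. We assume bounded i.i.d. replenishment, a peak power limit, and a concave utility with positive slope and nonzero curvature at the mean replenishment rate. Let $\ell_k$ be the $k$-fold iterated logarithm of $M$. The least utility gap is $\Theta(\ell_k/M^2)$ for odd $k$ and $\Theta(\ell_k\ell_{k+1}/M^2)$ for even $k$. If the discharge probability must be at most $\exp(-\alpha M)$ for a small constant $\alpha>0$, the least gap is $\Theta(\ell_k^2\ell_{k+1}/M^2)$. These are the two ends of a tradeoff curve that we determine up to constant factors.

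## I. Introduction

Sensors powered by ambient energy use a battery to smooth an irregular supply. To do this well, a node has to react to its state of charge. Accurate charge measurement costs hardware and power, so a simple node may have only a few voltage comparators. A timer and a little memory, on the other hand, are almost always available.

Srivastava and Koksal [1] analyzed the simplest design of this kind. Their Scheme $\mathcal B$ spends slightly more than the mean replenishment rate when the battery is at least half full, and slightly less otherwise. For any $\beta\ge2$, they obtain a discharge probability $\Theta(M^{-\beta})$ and a utility gap $\Theta((\log M)^2/M^2)$.

In this paper, we find the best performance available with that hardware, and with any fixed number $k$ of comparators. The replenishment is bounded and i.i.d., power is peak limited, and the comparator readings are the node's only observations. Write $\ell_0=M$ and $\ell_{j+1}=\log\ell_j$. For the utilities specified in Section II-A, the least gap multiplied by $M^2$ has the following order.

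| Comparators | Discharge probability unconstrained, or $\le M^{-\beta}$ | Discharge probability $\le\exp(-\alpha M)$, $\alpha$ small |
|---|---|---|
| $1$ | $\log M$ | $(\log M)^2\log\log M$ |
| odd $k$ | $\ell_k$ | $\ell_k^2\,\ell_{k+1}$ |
| even $k\ge2$ | $\ell_k\,\ell_{k+1}$ | $\ell_k^2\,\ell_{k+1}$ |

Thus exactly one of the two logarithms in [1] can be removed without further sensing. A timer removes it, and no amount of memory or randomization removes the other. Each added comparator takes the remaining factor to roughly its logarithm. No fixed number of comparators attains $O(1/M^2)$.

The difficulty is that the node runs open loop between changes of its reading. A long stretch without a change may mean that the charge has barely moved, or that it has drifted to the end of the battery. The node must therefore force the charge back to a threshold within a deadline. It must also move the charge away from dangerous thresholds without seeing how far it has gone. Our bounds come from balancing the costs of these two maneuvers.

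Several earlier works are related. Tse, Gallager and Tsitsiklis [2] introduced the buffer control rule on which Scheme $\mathcal B$ is based. Michelusi, Badia and Zorzi [3] studied harvesting devices that know only an interval containing their charge, and our observation model is theirs. Biason and Zorzi [4] added storage losses to such a model. Guruacharya, Mittal and Hossain [5] analyzed level-triggered protocols with at most two bits of energy information. To our knowledge, these works do not determine the large-battery gap over all schemes with memory.

On the probabilistic side, Lifshits and Setterqvist [6] studied the quadratic cost of following a fully observed Brownian motion within a band. That cost scales as the inverse square of the width, which makes $1/M^2$ the natural benchmark here. Lifshits and Nikitin [7] showed that staying on one side of an observed Brownian motion has a cost logarithmic in the horizon. Our Lemma 5 is an open-loop counterpart, whose extra factor comes from the classical blocking argument for the law of the iterated logarithm. The accelerating search in our scheme resembles "zooming out" in quantized control [8].

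Section II gives the model, the scheme and the lower bound. Section III evaluates the tradeoff, and Section IV concludes. The proofs are in the appendices.

## II. Achieving Maximum Utility With a Coarse Battery Gauge

### A. System Model and Problem Statement

The replenishments $r(t)\ge0$, $t=0,1,\dots$, are i.i.d. and bounded, with mean $\mu$ and positive variance. The battery has integer capacity $M$ and level $B(t)$, with $B(0)$ arbitrary. In slot $t$ the node requests energy $q(t)\in[0,q_{\max}]$, where $q_{\max}>\mu$ is fixed. The consumed energy and the next level are

$$e(t)=\min\{q(t),B(t)+r(t)\},\qquad B(t+1)=\big[B(t)+r(t)-q(t)\big]_0^M,$$

where $[\cdot]_0^M$ denotes clipping to $[0,M]$. This is the form of battery recursion used in [1, Sec. III-B].

A *gauge with $k$ comparators*, $k\ge1$, is a partition of $[0,M]$ into $k+1$ nonempty intervals, called *cells*. Single points are allowed, so an empty-battery detector counts as one comparator. The *reading* at time $t$ is the cell containing $B(t)$. A *scheme* consists of a gauge and a rule that chooses $q(t)$ from all readings up to time $t$ and an independent random seed. Both may depend on $M$ and on the law of $r(t)$. The node does not observe $r(t)$ or $e(t)$.

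The utility $U$ is continuous, concave and nondecreasing on $[0,q_{\max}]$. It is twice differentiable at $\mu$, with $U'(\mu)>0>U''(\mu)$. We measure a scheme by

$$\bar U=\liminf_{N\to\infty}\frac1N\sum_{t<N}\mathbb E\,U(e(t)),\qquad p_{\rm discharge}=\limsup_{N\to\infty}\frac1N\sum_{t<N}\mathbb P(B(t)=0).$$

Our problem is to find

$$\Gamma_k(M,L)=\inf\{U(\mu)-\bar U:\ p_{\rm discharge}\le\exp(-L)\},$$

where the infimum is over all schemes with $k$ comparators.

Logarithms are natural. The letters $c,C$ denote positive constants that may change from line to line, and $\asymp$ means equality up to such constants. They depend only on $k$, $U$, $q_{\max}$ and the law of $r(t)$, as does the meaning of "$M$ large."

Put

$$\xi_t=r(t)-\mu,\qquad u_t=q(t)-\mu,\qquad z_t=B(t)+\xi_t-u_t-B(t+1).$$

The positive part $z_t^+$ is the overflow, and the negative part $z_t^-$ is the unmet request. We call $\kappa_t=u_t^2+|z_t|$ the *cost* of slot $t$, and set $\gamma=\limsup_N N^{-1}\sum_{t<N}\mathbb E\kappa_t$.

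**Lemma 1.** *Every scheme satisfies $U(\mu)-\bar U\asymp\gamma$ and $p_{\rm discharge}\le C\gamma$.*

The proof is in Appendix A. The cost $\kappa_t$ treats the two ends of the battery symmetrically.

We number the thresholds from the outside in, alternating between the two ends. For $1\le i\le k+1$, let $Z_i$ be the union of the $\lceil i/2\rceil$ lowest cells if $i$ is odd, and of the $i/2$ highest cells if $i$ is even. Put $Z_{-1}=Z_0=\emptyset$. Then $Z_i\setminus Z_{i-2}$ is one cell, and $Z_{k+1}$ is the complement of $Z_k$.

For $1\le i\le k$, threshold $\theta_i$ separates its *outer side* $Z_i$ from its *inner side*, the rest of the battery. We give the two *walls* the labels $\theta_{-1}=0$ and $\theta_0=M$. The outer neighbor of $\theta_i$ is $\theta_{i-2}$. Its inner neighbor is $\theta_{i+2}$ if $i\le k-2$, while $\theta_{k-1}$ and $\theta_k$ are inner neighbors of each other.

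### B. An Order-Optimal Energy Management Scheme

Let $\Phi(x)=\log(x+16)\,\log\log(x+16)$. Define

$$P_{-1}=\exp(L),\qquad P_0=M,\qquad \lambda_i=\log P_{i-2},\qquad P_i=\Phi(\lambda_i)\quad(i\ge1),$$

$$\nu=1+\log\frac{P_{k-1}}{P_k},\qquad F=F_k(M,L)=\nu\,\Phi(\lambda_k/\nu).\tag{1}$$

Informally, $P_i$ is the price of a visit to $\theta_i$. To make visits to $\theta_{i-2}$ rare enough, excursions outside $\theta_i$ must end within about $M^2/\lambda_i$ slots. Leaving a threshold that has such a deadline costs about $\Phi(\lambda_i)$.

**Theorem 1.** *In the model of Section II-A, fix $k\ge1$. There is a constant $\alpha_0\in(0,1]$ such that, for large $M$ and all $\log M\le L\le\alpha_0M$, a scheme with $k$ equally spaced comparators achieves*

$$p_{\rm discharge}\le\exp(-L)\qquad\text{and}\qquad U(\mu)-\bar U\le C\,F_k(M,L)/M^2 .$$

We describe the scheme here and analyze it in Appendix B. All cells have width $d=M/(k+1)$. Let $\Delta\ge1$ bound $|\xi_t|$ and all admissible $|u_t|$, and let $a\ge1$ be a large constant. For $1\le i\le k$, put

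$$T_i=\Big\lfloor\frac{M^2}{a\lambda_i}\Big\rfloor,\qquad T_i'=\begin{cases}M^2,&i<k,\\ \lfloor M^2/(a\nu)\rfloor,&i=k,\end{cases}\qquad \rho_i=\frac{T_i'}{T_i},$$

$$A_i=8\Delta\sqrt{\log\log(\rho_i+16)},\qquad g_i(n)=A_i\min\{n/\sqrt{T_i},\sqrt n\}.$$

For $i=k$ only, replace $g_k(n)$ by $\min\{g_k(n),d/2\}$.

To *push* the level up or down at speed $v$ means to request $\mu-v$ or $\mu+v$, respectively. The scheme works in rounds. A round at $\theta_i$ begins just after a crossing of $\theta_i$ and has two phases.

1. **Escape.** At age $n=0,1,\dots$, push inward at speed $g_i(n+1)-g_i(n)$. Stop at the first age $n\in[T_i,T_i']$ at which the reading is on the outer side, and set $T=T_i$. If there is no such age, stop at age $T_i'$ and set $T=T_i'$.

2. **Return.** Push toward $\theta_i$ at the successive speeds
$$v_n=\min\Big\{\frac MT,\ \frac{(1+G_n/\sqrt T)^2}{\sqrt T}\Big\},\qquad G_n=\sum_{j<n}v_j,$$
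until $\theta_i$ is crossed. Then begin a new round at $\theta_i$.

If the level crosses a different threshold, the round ends at once and a round begins at that threshold. Before the first round, the node pushes toward $\theta_k$ at speed $1/M$ until its reading changes.

### C. Basic Limits of Schemes With $k$ Comparators

The next theorem shows that other thresholds and other uses of memory can gain at most a constant factor.

**Theorem 2.** *In the model of Section II-A, fix $k\ge1$. For large $M$ and all $\log M\le L\le M$, every scheme with $k$ comparators and $p_{\rm discharge}\le\exp(-L)$ satisfies*

$$U(\mu)-\bar U\ge c\,F_k(M,L)/M^2 .$$

*The bound for $L=\log M$ also holds with no constraint on $p_{\rm discharge}$.*

The proof, in Appendix C, alternates two arguments. First, the node cannot distinguish paths that stay in one cell. A correlation inequality then shows that if $Z_{i-2}$ is rarely visited, long stays in $Z_i$ are rare. Second, after a visit to $Z_i$, a node that spends little on control is brought back many times by the noise, and one of these returns produces a long stay. So visits to $Z_i$ must be rare too. We work inward from both walls until we reach the complementary sets $Z_k$ and $Z_{k+1}$, which cannot both be avoided.

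## III. Exploring the Tradeoff Between Utility and Discharge Probability

Theorems 1 and 2 give $\Gamma_k(M,L)\asymp F_k(M,L)/M^2$ for $\log M\le L\le\alpha_0M$. We now evaluate this expression.

**Corollary 1.** *In the model of Section II-A, fix $k\ge1$, $\beta\ge1$ and $0<\alpha\le\alpha_0$. For large $M$, with constants that may also depend on $\beta$ and $\alpha$:*

1. *$M^2\,\Gamma_k(M,\beta\log M)$ is of order $\ell_k$ for odd $k$, and of order $\ell_k\ell_{k+1}$ for even $k$. The unconstrained optimum has the same order.*
2. *$M^2\,\Gamma_k(M,\alpha M)\asymp\ell_k^2\,\ell_{k+1}$.*
3. *For $k=1$, we have $M^2\,\Gamma_1(M,L)\asymp\log M\cdot\Phi(L/\log M)$ whenever $\log M\le L\le\alpha_0M$.*

*Proof.* We use $\lambda_1=L$, $\lambda_2=\log M$ and $\lambda_{i+2}\sim\log\log\lambda_i$.

In case 1, $\lambda_{2j-1}\asymp\lambda_{2j}\asymp\ell_{2j-1}$ and $P_{2j-1}\asymp P_{2j}\asymp\ell_{2j}\ell_{2j+1}$ for $j\ge1$. For even $k$ this gives $\nu\asymp1$ and $F\asymp P_k$. For odd $k$ it gives $\nu\asymp\lambda_k\asymp\ell_k$, so $F\asymp\ell_k$.

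In case 2, $\lambda_i\asymp\ell_{i-1}$ and $P_i\asymp\ell_i\ell_{i+1}$ for $i\ge1$. Hence $\nu\asymp\ell_k$ and $\Phi(\lambda_k/\nu)\asymp\ell_k\ell_{k+1}$.

In case 3, $\nu\asymp\log M$. ∎

Polynomial decay of the discharge probability therefore costs only a constant factor. Exponential decay costs less than one comparator gains, since $\ell_{k+1}^2\ell_{k+2}=o(\ell_k)$.

Theorem 2 of [1] states that exponential decay forces a gap of $\Omega(1)$. Its proof keeps one consumption process fixed as $M$ grows. Case 2 shows that a discharge probability of at most $\exp(-\alpha M)$ is compatible with a vanishing gap once the scheme is tuned to $M$, even with the single comparator at $M/2$.

**Example 1 (Rate in a Gaussian Channel).** As in [1], let each slot carry a long codeword, so that $U(e)=\log_2(1+\mathrm{snr}\cdot e)$. Require a discharge probability of at most $M^{-\beta}$. The least rate loss is then $\Theta(\log M/M^2)$ with one comparator, and $\Theta(\log\log M\cdot\log\log\log M/M^2)$ with two.

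## IV. Conclusions

For bounded i.i.d. replenishment and any fixed number of comparators, we determined the order of the least utility gap for discharge probabilities from $1/M$ down to $\exp(-\alpha_0M)$. Equally spaced thresholds and a timer attain it. We have not determined the leading constants or their dependence on $k$, and the statements are asymptotic. The upper bound extends to Markov-modulated replenishment (see the end of Appendix B), but our lower bound uses independence.

## Appendix A: Proof of Lemma 1 and Preliminary Estimates

*Proof of Lemma 1.* Let $\psi(v)=U(\mu)+U'(\mu)v-U(\mu+v)$. The assumptions on $U$ give $\psi(v)\asymp v^2$ on $[-\mu,q_{\max}-\mu]$. Conservation of energy gives $\sum_{t<N}\mathbb E[e(t)-\mu+z_t^+]=O(M)$. Hence

$$U(\mu)-\bar U=\limsup_{N}\frac1N\sum_{t<N}\mathbb E\big[\psi(e(t)-\mu)+U'(\mu)z_t^+\big].$$

Since $e(t)-\mu=u_t-z_t^-$ and $|z_t|\le2\Delta$, this is at most $C\gamma$.

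Conversely, $e(t)\le r(t)$ when $B(t)=0$, and $r(t)$ is independent of $B(t)$. So

$$\mathbb E(e(t)-\mu)^2\ge\mathbb E[(\xi_t^-)^2]\,\mathbb P(B(t)=0),$$

which gives $p_{\rm discharge}\le C(U(\mu)-\bar U)$. Finally, $z_t^-\le2\Delta\mathbf 1\{B(t+1)=0\}$ and $u_t^2\le2(e(t)-\mu)^2+4\Delta z_t^-$. Thus $\gamma\le C(U(\mu)-\bar U)$. ∎

*The quantities in (1).* The function $\Phi$ is increasing, and $\log\Phi\ge1$. For $y\ge1$ it satisfies $\Phi(y)\le Cy$ and $\Phi(yx)\le(1+\log y)^2\Phi(x)$.

Let $\log M\le L\le M$, with $M$ large. Then $P_{-1}\ge P_0\ge P_1$, so by induction both $P_i$ and $\lambda_i$ are nonincreasing in $i$. For fixed $i$, they tend to infinity with $M$, uniformly in $L$. These facts give

$$1\le\nu\le\lambda_{k+1}\le\lambda_k\le L,\qquad \nu\le F\le C\lambda_k,\qquad cP_k\le F\le\nu P_k\le\sqrt M.\tag{2}$$

The last inequality uses $\nu\le\lambda_2=\log M$ and $P_k\le\Phi(M)$.

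*Random walk estimates.* Let $\mathcal F_t$ be generated by the seed and $\xi_0,\dots,\xi_{t-1}$. We write $W_n$ for the sum of the first $n$ values of $\xi$, or of $-\xi$, from a stopping time onward. Hoeffding's bound $\mathbb E\exp(s\xi)\le\exp(s^2\Delta^2/2)$ [9] and the maximal inequality for supermartingales give, for $x,v>0$,

$$\mathbb P\Big(\max_{n\le N}W_n\ge x\Big)\le e^{-x^2/(2\Delta^2N)},\qquad \mathbb P\Big(\sup_n\,(W_n-vn)\ge x\Big)\le e^{-2vx/\Delta^2}.\tag{3}$$

There are also constants $c_0,C_0,p_0>0$ such that

$$\mathbb P(W_n\ge x)\ge e^{-C_0x^2/n}\qquad\text{for }\sqrt n\le x\le c_0n,\tag{4}$$

$$\mathbb P\big(W_n\ge4\sqrt N\text{ for all }n\in[N,2N]\big)\ge p_0\qquad\text{for large }N.\tag{5}$$

For (4), split the $n$ steps into $j=\lceil x^2/n\rceil$ blocks of length at least $n/(2j)\ge1/(4c_0^2)$. If $c_0$ is small, the central limit theorem gives each block a probability at least $c$ of summing to twice the square root of its length or more. If all blocks do so, then $W_n\ge\sqrt{2nj}\ge x$.

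For (5), apply the central limit theorem to $\{W_N\ge(4+2\Delta)\sqrt N\}$, and (3) to the next $N$ steps.

## Appendix B: Proof of Theorem 1

The constant $a$ is fixed in Lemma 3. We then take $\alpha_0=\min\{1,\mu,q_{\max}-\mu\}/(2a)$. By (2),

$$M\le T_i\le T_i'\le M^2,\qquad \rho_i\le2a\lambda_i,\qquad \rho_k\le2\lambda_k/\nu .$$

Escape speeds are at most $A_i/\sqrt{T_i}=o(1)$, and return speeds are at most $M/T_i\le2a\alpha_0$. All requests are therefore admissible. The level moves by at most $2\Delta$ per slot, so each round starts within $2\Delta$ of its threshold. The bounds in the next two lemmas are conditional on the past.

**Lemma 2.** *Consider a return phase with parameter $T\in[M,M^2]$ that starts at distance $x$ from its threshold. With constants independent of $a$:*

1. *the expected sum of $u_t^2$ is at most $C(1+x/\sqrt T)^3$;*
2. *the distance reaches $x+d/8$ with probability at most $2e^{-cM^2/T}$;*
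3. *from any slot, the expected remaining duration is at most $2M^2$.*

*Proof.* We ignore interruptions by other thresholds, since they only shorten the phase. Orient $W$ away from the threshold. Clipping at a wall can only reduce the distance $X_n$. So before the crossing time $n^*$,

$$0\le X_n\le x+W_n-G_n.\tag{6}$$

We have $v_n\ge1/\sqrt T\ge1/M$, and the distance is at most $M$. Optional stopping bounds the expected remaining duration by $M(M+2\Delta)$. This proves claim 3. The same bound applies to the phase before the first round.

Let $\zeta=\sup_n(W_n-n/(2\sqrt T))$ and $y_n=1+G_n/\sqrt T$. Since $G_n\ge n/\sqrt T$, (6) gives $G_n\le x+\zeta+G_n/2$ for $n<n^*$. The speeds are nondecreasing and at most $1$. Therefore

$$\sum_{n<n^*}v_n^2\le v_{n^*-1}(G_{n^*-1}+1)\le y_{n^*-1}^3\le\big(1+2(x+\zeta)/\sqrt T\big)^3 .$$

By (3), $\mathbb P(\zeta\ge y\sqrt T)\le e^{-y/\Delta^2}$. This proves claim 1.

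While $v_n<M/T$, we have $y_n\le T$ and $y_{n+1}=y_n+y_n^2/T$. Thus

$$\frac1{y_n}-\frac1{y_{n+1}}=\frac1{T+y_n}\ge\frac1{2T}.$$

Since $y_0=1$, it follows that $v_n=M/T$ for all $n\ge2T$. Consequently

$$\sup_n(W_n-G_n)\le\max_{n\le2T}W_n+\sup_{n\ge0}\big(W_{2T+n}-W_{2T}-nM/T\big).$$

By (3), each term on the right reaches $d/16$ with probability at most $e^{-cM^2/T}$. With (6), this proves claim 2. ∎

A round *reaches* a neighboring threshold if it crosses it. It reaches a wall if the level equals that wall.

**Lemma 3.** *If $a$ is a large enough constant and $M$ is large, a round at $\theta_i$ has the following properties.*

1. *It reaches the outer neighbor with probability at most $e^{-5\lambda_i}=P_{i-2}^{-5}$.*
2. *If $i<k$, it reaches the inner neighbor with probability at least $1/2$.*
3. *If $i=k$, it reaches the inner neighbor with probability at most $e^{-5\nu}$, and it lasts at least $T_k'$ slots with probability at least $1/2$.*
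4. *Its expected sum of $u_t^2$ is at most $C\Phi(\rho_i)$.*

*Proof.* Let $X_n$ be the signed distance from $\theta_i$, with $X$ and $W$ oriented inward. During the escape, and until a neighbor is reached,

$$X_n=X_0+W_n+g_i(n),\qquad |X_0|\le2\Delta.$$

Also $g_i(T_i)\le A_i\sqrt{T_i}=o(M)$. Define

$$E_1=\Big\{\max_{n\le T_i}|W_n|\le d/4\Big\},\qquad E_2=\big\{W_n\ge-A_i\sqrt n/2\text{ for all }n\in[T_i,T_i']\big\}.$$

By (3), $\mathbb P(E_1^c)\le2e^{-ca\lambda_i}$. Cover $[T_i,T_i']$ by at most $2\log(\rho_i+16)$ intervals of the form $[n,2n]$. Applying (3) to each gives

$$\mathbb P(E_2^c)\le2\log(\rho_i+16)\,e^{-A_i^2/(16\Delta^2)}=2\big(\log(\rho_i+16)\big)^{-3}<1/8 .$$

*Claim 1.* On $E_1$, no neighbor is reached by age $T_i$. After that age, the outer neighbor can be reached only during a return with parameter $T_i$, which starts at distance at most $d/4+2\Delta$. By Lemma 2, the total probability is at most $4e^{-ca\lambda_i}$. This is at most $e^{-5\lambda_i}$ for large $a$.

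*Claim 2.* On $E_1\cap E_2$, we have $X_n\ge A_i\sqrt n/2-2\Delta>0$ for $n\ge T_i$, as long as the escape lasts. At $n=M^2$ this bound exceeds $d$. So the inner neighbor is crossed.

*Claim 3.* Let $E_3=\{\max_{n\le T_k'}|W_n|\le d/4\}$, so that $\mathbb P(E_3^c)\le2e^{-ca\nu}$. On $E_3$, we have $|X_n|\le3d/4+2\Delta$ throughout the escape. By Lemma 2, the inner neighbor is reached with total probability at most $4e^{-ca\nu}$. Since $\nu\ge1$, this is at most $e^{-5\nu}$ for large $a$. On $E_2\cap E_3$,

$$X_n\ge\min\{A_k\sqrt n/2,\ d/4\}-2\Delta>0\qquad\text{for }T_k\le n\le T_k',$$

so the escape runs its full length.

*Claim 4.* The escape contributes at most $A_i^2(2+\log\rho_i)\le C\Phi(\rho_i)$. A return with parameter $T$ starts at a distance

$$x\le2\Delta+A_i\sqrt T+4(k+1)\max_{n\le T}|W_n|.$$

Indeed, if $T=M^2$ or the maximum exceeds $d/4$, the right side exceeds $M$. Otherwise, either the level has just crossed $\theta_i$, or the formula for $X_n$ applies at age $T$. By Lemma 2 and (3), the return contributes at most $CA_i^3\le C\Phi(\rho_i)$ in expectation. ∎

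*Proof of Theorem 1.* Consider the rounds begun before time $N$. For $i\ge1$, let $n_i$ be the expected number of them at $\theta_i$. For $i\in\{-1,0\}$, let $n_i$ be the expected number that reach the wall $\theta_i$. Put $f_i=\limsup_N n_i/N\le1$.

At most $N/T_k'+1$ of these rounds last $T_k'$ slots or more. Claim 3 of Lemma 3 therefore gives

$$f_k\le2/T_k'\le C\nu/M^2 .$$

Between two adjacent thresholds, the numbers of moves in the two directions differ by at most one. A wall is reached only from its adjacent threshold. Claims 1–3 thus give

$$f_{k-1}\le2e^{-5\nu}f_k,\qquad f_i\le2P_i^{-5}f_{i+2}\quad(-1\le i\le k-2).$$

In particular, $f_i\le f_k$ for all $i$, and $f_iP_i\le2f_k$ for $i\le k-2$. By (1) and (2),

$$f_{k-1}P_{k-1}\le2e^{-4\nu}P_kf_k\le Cf_kF/\nu .$$

We also have $M^2(f_{-1}+f_0)\le Cf_k$. When $k=1$, this uses $e^{-\nu}\le P_1/M\le M^{-1/2}$.

Once a round reaches a wall, its expected remaining duration is at most $3M^2$. Moreover, $z_t\ne0$ only if $B(t+1)$ is at a wall, and $|z_t|\le2\Delta$. By claim 4,

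$$\gamma\le C\Big(f_k\frac F\nu+\sum_{1\le i<k}f_iP_i+M^2(f_{-1}+f_0)\Big)\le Cf_k\frac F\nu\le\frac{CF}{M^2}.$$

Similarly, $p_{\rm discharge}\le CM^2f_{-1}\le CM^2e^{-5L}\le e^{-L}$. Lemma 1 completes the proof. ∎

*Remark.* Suppose instead that $\xi_t=m_t+\phi_t-\phi_{t+1}$, where the $m_t$ are bounded martingale differences and the $\phi_t$ are bounded. By the Poisson equation, this covers bounded replenishment modulated by a finite irreducible Markov chain, periodic or not. After enlarging $\Delta$, (3) holds for the martingale part of $W$. Replacing $W$ by that part changes each position estimate above by at most $2\Delta$. The bound $U(\mu)-\bar U\le C\gamma$ needs only $\sum_{t<N}\mathbb E\xi_t=O(1)$. Hence Theorem 1 holds for these processes too.

## Appendix C: Proof of Theorem 2

Fix any scheme. The lemmas below are symmetric under $(B,\xi,u)\mapsto(M-B,-\xi,-u)$. We therefore prove them for even $i$, when $Z_i$ is an upper interval that excludes $0$. Here $W$ is oriented upward.

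Let $K(s,n)=\sum_{s\le t<s+n}\kappa_t$. If $K(s,n)\le b$, then by Cauchy–Schwarz the walk started at $s$ satisfies

$$|B(s+n)-B(s)-W_n|\le\sqrt{nb}+b.\tag{7}$$

The *plan* at a stopping time $s$ is the sequence $\hat u_0,\hat u_1,\dots$ of controls that the scheme would use from time $s$ if its reading never changed again. It is $\mathcal F_s$-measurable. The *planned path* is

$$Y_0=B(s),\qquad Y_{n+1}=[Y_n+\xi_{s+n}-\hat u_n]_0^M .$$

The actual and planned paths agree up to and including the first exit from the current cell.

We use the following events.

- $\mathsf{Stay}_i(t,T)$: the level is in $Z_i$ throughout $[t,t+T]$.
- $\mathsf{Hit}_i(t)$, for $i\ge1$: the level is in $Z_i$ at some time in $[t,t+M^2]$.
- $\mathsf{Hit}_0(t)$ and $\mathsf{Hit}_{-1}(t)$: the sum of $z_s^+$, respectively $z_s^-$, over $t\le s<t+M^2$ is at least $M$.

Lemma 4 says that long stays are rare unless the next threshold outward is often reached. It uses Harris's inequality [10]: two events that are both increasing in the same finite family of independent real random variables are nonnegatively correlated.

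**Lemma 4.** *There are constants $c_1,C_1>0$ such that, for $1\le i\le k+1$, $1\le\Lambda\le c_1M$ and $T=\lfloor M^2/\Lambda\rfloor$,*

$$\mathbb P(\mathsf{Stay}_i(t,T))\le e^{-2\Lambda}+e^{C_1\Lambda}\,\mathbb P(\mathsf{Hit}_{i-2}(t)).$$

*Proof.* We prove the inequality conditionally on $\mathcal F_t$. It is trivial unless $B(t)\in Z_i\setminus Z_{i-2}$, so assume this.

Let $E$ be the event that $Y_n\in Z_i$ for all $n\le T$. On $\mathsf{Stay}_i\setminus\mathsf{Hit}_{i-2}$ the reading is constant, so

$$\mathsf{Stay}_i\subset E\cup\mathsf{Hit}_{i-2}.$$

Put $G=\sum_{n<T}\hat u_n$. On $E$ the planned path is never clipped at $0$. Hence $Y_T=Y_0+W_T-G-O$, where $O\ge0$ is its total overflow.

If $G>(2\Delta+1)M$, then $E$ implies $W_T\ge2\Delta M$. By (3), $\mathbb P(E)\le e^{-2\Lambda}$.

Otherwise, let $E'=\{W_T\ge(2\Delta+3)M\}$. On $E\cap E'$ we have $O\ge M$. If $i=2$, the two paths agree throughout, so $\mathsf{Hit}_0$ occurs. If $i>2$, the planned path reaches $M$ without leaving $Z_i$. Its first exit from the cell is then into $Z_{i-2}$, and the actual path follows it there. In both cases, $E\cap E'\subset\mathsf{Hit}_{i-2}$.

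The plan is fixed by the conditioning, so $E$ and $E'$ are increasing in $\xi_t,\dots,\xi_{t+T-1}$. Harris's inequality gives

$$\mathbb P(E)\,\mathbb P(E')\le\mathbb P(\mathsf{Hit}_{i-2}).$$

For small $c_1$, (4) applies and gives $\mathbb P(E')\ge e^{-C\Lambda}$. The lemma follows. ∎

Lemma 5 says that an inexpensive plan cannot outrun the noise over many time scales.

**Lemma 5.** *There is a constant $\epsilon>0$ such that the following holds for all large $S$ and all $N\ge1$. Let $(\hat u_n)$ be deterministic with $\sum_{n<e^SN}\hat u_n^2\le\epsilon S\log S$, and put $G_n=\sum_{j<n}\hat u_j$. Then*

$$\mathbb P\big(W_n\le G_n+\sqrt n\text{ for all integers }n\in[N,e^SN]\big)\le S^{-3}.$$

*Proof.* Let $b_0=\hat u_0^2$, and let $b_j$ be the sum of $\hat u_n^2$ over $2^{j-1}\le n<2^j$. By Cauchy–Schwarz,

$$2^{-j/2}|G_{2^j}|\le\sum_{l\le j}2^{-(j-l)/2}\sqrt{b_l}.$$

Young's convolution inequality and $(1-2^{-1/2})^{-2}<12$ give

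$$\sum_{2^j\le e^SN}2^{-j}G_{2^j}^2\le12\epsilon S\log S.$$

The interval $[N,e^SN]$ contains at least $S$ powers of two. So at least $S/2$ of them satisfy $G_n\le\sqrt{24\epsilon n\log S}$. Among these, choose $n_0<\dots<n_m$ with $n_j\ge Sn_{j-1}$ and $m=\lceil S^{3/4}\rceil$.

By (3), except with probability $me^{-S/(2\Delta^2)}$, we have $W_{n_{j-1}}>-\sqrt{n_j}$ for all $1\le j\le m$. The event in the lemma then forces

$$W_{n_j}-W_{n_{j-1}}<\big(2+\sqrt{24\epsilon\log S}\big)\sqrt{n_j}\qquad\text{for all }1\le j\le m.$$

These increments are independent, and $n_j-n_{j-1}\ge n_j/2\ge S/2$. By (4), for large $S$ each inequality fails with probability at least $S^{-100C_0\epsilon}$. Take $\epsilon=1/(200C_0)$. The total probability is then at most $me^{-S/(2\Delta^2)}+\exp(-S^{1/4})\le S^{-3}$. ∎

**Lemma 6.** *There are constants $c_2>0$ and $\rho_0\ge1$ such that the following holds for large $M$. Let $1\le i\le k$, let $T\ge M$ be an integer, let $\rho\ge\rho_0$, and let $s$ be a bounded stopping time. On $\{B(s)\in Z_i\}$, with probability at least $1/2$ given $\mathcal F_s$, at least one of the following occurs:*

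- *(a) $K(s,\rho T)>c_2\Phi(\rho)$;*
- *(b) the level is in $Z_i$ for $2T$ consecutive slots within $[s,s+\rho T]$.*

*Proof.* Let $\theta=\inf Z_i$, and put

$$R=\lfloor\rho^{1/(2k+2)}\rfloor,\qquad S=\tfrac12\log R,\qquad b=\epsilon S\log S .$$

Choose $c_2$ so that $c_2\Phi(\rho)\le b$ for all large $\rho$. Each numerical inequality below holds once $\rho_0$ is large enough.

Consider the $k+1$ disjoint intervals $(\theta-RD,\theta-D)$ with $D=R^j\lceil\sqrt{2T}\rceil$ and $0\le j\le k$. At most $k$ left endpoints of cells lie below $\theta$, counting $0$. Fix a value of $D$ whose interval $J$ contains none of them. Then $J$ either lies below $0$, or lies inside one cell and inside $(0,M)$.

Put $n_0=D^2$, so that $2T\le n_0\le4R^{2k}T$. Call a slot $t$ *near* if $B(t)\ge\theta-D$. In Steps 1 and 2, $\sigma$ is a bounded stopping time and $W$ starts at $\sigma$.

*Step 1: a near slot may lead to a long stay.* Let $E(\sigma)$ be the event that $W_n\ge4D$ for all $n\in[n_0,2n_0]$. By (5), it has probability at least $p_0$. Suppose that $\sigma$ is near, $E(\sigma)$ occurs, and $K(\sigma,2n_0)\le1$. Then (7) gives

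$$B(\sigma+n)\ge\theta+3D-\sqrt2D-1>\theta\qquad\text{for }n_0\le n\le2n_0 .$$

This is a stay of at least $2T$ slots in $Z_i$.

*Step 2: near slots recur.* Let $\mathsf{Fail}(\sigma)$ be the event that $\sigma$ is near, $K(\sigma,Rn_0)\le b$, and no slot in $[\sigma+2n_0,\sigma+Rn_0]$ is near. We show that

$$\mathbb P(\mathsf{Fail}(\sigma)\mid\mathcal F_\sigma)\le2S^{-3}.\tag{8}$$

If $J$ lies below $0$, every slot is near and there is nothing to prove. Otherwise, by (3), except with probability $S^{-3}$,

$$W_{2n_0}>-R^{1/8}D\qquad\text{and}\qquad\min_{n\le Rn_0}W_n>-RD/2 .$$

Suppose that these inequalities and $\mathsf{Fail}(\sigma)$ hold, and put $\sigma'=\sigma+2n_0$. Since $b=o(R^{1/8})$, (7) gives

$$B(\sigma')\ge\theta-2R^{1/8}D,\qquad B(\sigma+n)>\theta-RD\quad(n\le Rn_0).$$

The level therefore lies in $J$ throughout $[\sigma',\sigma+Rn_0]$. So the plan made at $\sigma'$ is followed, without clipping, for $(R-2)n_0$ slots. Its squared controls over these slots sum to at most $b$, which is an $\mathcal F_{\sigma'}$-measurable condition.

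Let $G_n$ be the partial sums of this plan, and let $W'$ be the walk started at $\sigma'$. With $N=4R^{1/4}n_0$,

$$W_n'-G_n=B(\sigma'+n)-B(\sigma')\le2R^{1/8}D=\sqrt N\qquad\text{for }n\le(R-2)n_0 .$$

Since $e^SN=4R^{3/4}n_0\le(R-2)n_0$, Lemma 5 applies conditionally on $\mathcal F_{\sigma'}$. It bounds the probability of this outcome by $S^{-3}$, which proves (8).

*Step 3: repetition.* Let $m=\lceil S^2\rceil$ and $s_1=s$. Let $s_{l+1}$ be the first near slot in $[s_l+2n_0,s_l+Rn_0]$, or $s_l+Rn_0$ if there is none. The first $m$ of these windows end by time $s+mRn_0\le s+\rho T$.

Each event $E(s_l)$ is independent of $\mathcal F_{s_l}$ and belongs to $\mathcal F_{s_{l+1}}$. These events are therefore independent given $\mathcal F_s$. Since $b=o(m)$, more than $b$ of the first $m$ occur with probability at least $3/4$. By (8), with probability at least $3/4$, no $\mathsf{Fail}(s_l)$ with $l\le m$ occurs.

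Suppose both statements hold and (a) does not. The total cost is then at most $b$, so by induction $s_1,\dots,s_m$ are all near. At most $b$ of the disjoint windows $[s_l,s_l+2n_0)$ have cost greater than $1$. Hence Step 1 applies to some $s_l$, and (b) occurs. ∎

*Proof of Theorem 2.* By Lemma 1, it suffices to derive a contradiction from

$$p_{\rm discharge}\le e^{-L}\qquad\text{and}\qquad M^2\gamma\le\delta F,$$

for a small constant $\delta\le1$ and large $M$. The constants below do not depend on $\delta$.

For events $E(t)$, write $\bar{\mathbb P}(E)=\limsup_N N^{-1}\sum_{t<N}\mathbb P(E(t))$. This quantity is subadditive and unchanged by a fixed time shift. Put $h_i=\bar{\mathbb P}(\mathsf{Hit}_i)$. Fix $\eta\in(0,c_1]$ with $\eta(C_1+2)\le1/10$, and let $\tau_i=\lfloor M^2/(\eta\lambda_i)\rfloor\ge M$.

*The walls.* Markov's inequality and (2) give

$$h_{-1},\,h_0\le M\gamma\le\delta F/M\le M^{-1/2}.$$

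An unmet request empties the battery, so also $h_{-1}\le M^2e^{-L}$. Use the first bound on $h_{-1}$ when $L\le5\log M$, and the second otherwise. For $i\in\{-1,0\}$, this gives

$$h_i\le P_i^{-1/10}.\tag{9}$$

*Working inward.* Let $1\le i\le k$, and suppose that (9) holds for $i-2$. That is, $h_{i-2}\le e^{-\lambda_i/10}$. Lemma 4 with $\Lambda=\eta\lambda_i$ gives

$$\bar{\mathbb P}(\mathsf{Stay}_i(\cdot,\tau_i))\le2e^{-2\eta\lambda_i}.$$

Let $\mathsf{Run}_i(t)$ be the event that the level is in $Z_i$ for $2\tau_i$ consecutive slots within $[t,t+2M^2]$. It implies $\mathsf{Stay}_i(t+j\tau_i,\tau_i)$ for some integer $0\le j\le2M^2/\tau_i$. Thus, for large $M$,

$$\bar{\mathbb P}(\mathsf{Run}_i)\le C\lambda_ie^{-2\eta\lambda_i}\le\delta/P_i.\tag{10}$$

Apply Lemma 6 at the first visit to $Z_i$ in $[t,t+M^2]$, with $T=\tau_i$ and $\rho=\eta\lambda_i$. Bounding the probability of (a) by Markov's inequality, we obtain

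$$\frac{h_i}2\le\bar{\mathbb P}(\mathsf{Run}_i)+\frac{2M^2\gamma}{c_2\Phi(\eta\lambda_i)}.$$

Since $\Phi(\eta\lambda_i)\ge cP_i$ and $F\ge1$,

$$h_i\le C\delta F/P_i.\tag{11}$$

If $i\le k-2$, then $F\le C\lambda_k\le C\log P_i$, so (11) implies (9) for $i$. By induction, (10) and (11) hold for all $1\le i\le k$. The estimate at the walls shows that (11) also holds for $i=0$.

*The innermost threshold.* By (11) and (2),

$$h_{k-1}\le C\delta\,\nu P_k/P_{k-1}\le C\delta\,\nu e^{-\nu}.$$

Apply Lemma 4 with $i=k+1$, $\Lambda=\max\{1,\eta\nu\}$ and $T'=\lfloor M^2/\Lambda\rfloor$. For small $\delta$,

$$\bar{\mathbb P}(\mathsf{Stay}_{k+1}(\cdot,T'))\le e^{-2}+C\delta\,\nu e^{-9\nu/10}\le1/4 .$$

Outside $\mathsf{Stay}_{k+1}(t,T')$, the level visits $Z_k$ during $[t,t+T']$. Apply Lemma 6 at the first such visit, with $T=\tau_k$ and $\rho=\max\{\rho_0,\eta\lambda_k/\nu\}$. Put $w=T'+\lceil\rho\tau_k\rceil$. Since $1\le\nu\le\lambda_k$ and $\lambda_k\to\infty$,

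$$w\le2M^2,\qquad w\le CM^2/\nu,\qquad \Phi(\rho)\ge c\,\Phi(\lambda_k/\nu)=cF/\nu .$$

For each $t$, Lemma 6 and Markov's inequality give

$$\frac12\Big(1-\mathbb P(\mathsf{Stay}_{k+1}(t,T'))\Big)\le\mathbb P(\mathsf{Run}_k(t))+\frac{\mathbb E\,K(t,w)}{c_2\Phi(\rho)}.$$

Averaging over $t$ and using (10), we get

$$\frac38\le\frac{\delta}{P_k}+\frac{w\gamma}{c_2\Phi(\rho)}\le C\delta .$$

This is false for small $\delta$, which proves the first assertion.

For the second, suppose that $p_{\rm discharge}>1/M$. Lemma 1 and (2) then give $U(\mu)-\bar U\ge c/M\ge cF/M^2$. All other schemes are covered by the first assertion with $L=\log M$. ∎

## References

[1] R. Srivastava and C. E. Koksal, "Basic performance limits and tradeoffs in energy harvesting sensor nodes with finite data and energy storage," arXiv:1009.0569; *IEEE/ACM Trans. Netw.*, vol. 21, 2013.

[2] D. N. C. Tse, R. G. Gallager and J. N. Tsitsiklis, "Optimal buffer control for variable-rate lossy compression," in *Proc. 31st Allerton Conf.*, 1993.

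[3] N. Michelusi, L. Badia and M. Zorzi, "Optimal transmission policies for energy harvesting devices with limited state-of-charge knowledge," *IEEE Trans. Commun.*, vol. 62, 2014.

[4] A. Biason and M. Zorzi, "On the effects of battery imperfections in an energy harvesting device," arXiv:1603.03389.

[5] S. Guruacharya, V. Mittal and E. Hossain, "Level-triggered harvest-then-consume protocol with two bits or less energy state information," arXiv:1709.06928.

[6] M. Lifshits and E. Setterqvist, "Energy of taut strings accompanying Wiener process," *Stoch. Process. Appl.*, vol. 125, pp. 401–427, 2015.

[7] M. A. Lifshits and S. E. Nikitin, "Energy saving approximation of Wiener process under unilateral constraints," arXiv:2306.13305.

[8] R. W. Brockett and D. Liberzon, "Quantized feedback stabilization of linear systems," *IEEE Trans. Autom. Control*, vol. 45, 2000.

[9] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, pp. 13–30, 1963.

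[10] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proc. Cambridge Philos. Soc.*, vol. 56, pp. 13–20, 1960. For real-valued variables, see J. D. Esary, F. Proschan and D. W. Walkup, "Association of random variables, with applications," *Ann. Math. Statist.*, vol. 38, 1967.
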